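# On the size of generalized probabilistic causal models: a quantum distribution with no weakest Bell-type explanation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With classical latent variables, a fixed set of observed variables supports only finitely many causal models. Zhang, Wang and Wolfe proved that the equality constraints of these models hold in every physical theory, and sharpened them by maximal interruption and nonfanout inflation. We show that no bounded number of latent vertices suffices for their sharpest model, or for the union of all causal operational-probabilistic theories, even on fixed finite alphabets. We work with Bell-type graphs: two settings have no parents, eight outcomes have no children, and latent vertices may have parents. We construct one distribution $p_0$ and, for each $m$ not divisible by 3, a graph $G_m$ with $12m+1$ latent vertices that realizes $p_0$ in quantum theory. These graphs all have the same classical, nested Markov and maximal interruption models. Yet any Bell-type graph that allows $p_0$, and allows no more than $G_m$ on the same alphabets, has $\Omega(m/\log m)$ latent vertices. For odd $m$, comparing all finite alphabets raises the bound to $2m$. Consequently, no finite list of Bell-type explanations of $p_0$ bounds all the others from below.

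## I. Introduction

Causal discovery asks which directed acyclic graphs (DAGs) can account for an observed distribution. Usually many can. Pearl and Verma [1] proposed to prefer the weakest, where one DAG is weaker than another if it allows a subset of its distributions. For classical latent variables this is a finite problem. Evans [2] showed that the model of a DAG depends only on its *latent projection*. This records the directed paths between observed vertices that run through latent ones, and the sets of observed vertices with a common latent cause. Hence boundedly many latent vertices suffice, and every explanation of a distribution lies above one of finitely many minimal ones.

Latent systems need not be classical. Henson, Lal and Pusey [3] allowed them to come from any causal operational-probabilistic theory and proved that $d$-separation remains valid. Zhang, Wang and Wolfe [4] extended this to nested Markov constraints through the inclusions
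$$\mathcal C(G)\subseteq\mathcal{GPT}(G)\subseteq\mathcal{MI{+}NF}(G)\subseteq\mathcal{MI}(G)\subseteq\mathcal{VVS}(G)\subseteq\mathcal{NM}(G).$$
From left to right, these are the classical model, the generalized probabilistic model, maximal interruption plus nonfanout inflation, maximal interruption, visible vertex splitting, and the nested Markov model. The inclusions also cover latent vertices that have parents. Since $\mathcal{NM}(G)$ needs only the latent projection, one may ask how much of the latent structure the tighter models need.

The latent projection is known to be insufficient. Wolfe *et al.* [5] gave the first quantum example. Centeno and Wolfe [6] separated several finite families of classically equivalent DAGs, in some cases theory-independently, and asked how to list all distinct quantum structures with a given projection. Ansanelli, Wolfe and Spekkens [7] raised a related question. Van der Lugt [8] found the most and least expressive circuit shapes with a given connectivity. These works leave open whether some richer projection of bounded size would do.

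Here we rule this out for $\mathcal{GPT}$ and $\mathcal{MI{+}NF}$, among DAGs with the same parentless settings and childless outcomes. Our lower bound on the number of latent vertices applies to every such DAG, whatever its internal wiring. For our examples it is optimal up to a logarithm on fixed alphabets, and up to a constant when all finite alphabets are compared. Throughout, $\mathcal{GPT}$ has the broad meaning of Ref. [3], with no assumption of finite dimension.

The proof has three steps. We derive an inequality for $G_m$ that tightens as $m$ grows. We then show that a competing explanation of $p_0$ cannot have certain inflations. Finally, we use their absence to build a second distribution in that explanation, which violates the inequality unless the explanation is large. The ingredients taken from earlier work are nonfanout inflation [9], ring inflations [10], their combination with the monogamy of nonlocality [11], and Shearer's measure [12].

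## II. Results

### A. Basic concepts

We use two *settings* $X,Y$ and eight *outcomes* $A,B,L,R,D_0,D_1,D_2,D_3$. A DAG on these observed vertices is **Bell-type** if the settings have no parents and the outcomes have no children. Such a DAG is of semi-network type in the sense of Ref. [4]. Its latent vertices may have settings and other latent vertices as parents. Two outcomes are *confounded* if they have a common latent ancestor.

Models are sets of kernels $p(\,\cdot\mid x,y)$ on the outcomes. We write $\mathcal Q(H)$ for the quantum model of $H$. We write $\mathcal{GPT}(H)$ for the union of the models of all operational-probabilistic theories with a unique deterministic effect [3, 13]. The DAG $H$ *explains* $p$ if $p\in\mathcal{GPT}(H)$.

Maximal interruption gives each edge leaving a setting its own copy of that setting. We record the values of these copies as labels.

**Definition 1 (Circuits and behaviours).** Delete the settings from a Bell-type DAG $H$. A *circuit* of $H$ is a finite DAG whose vertices are copies of the remaining vertices, such that:

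1. the parents of each copy consist of exactly one copy of each of its original latent parents;
2. no vertex has two children with the same name;
3. each copy of a child of $X$ (or of $Y$) is labelled by a value of $X$ (or of $Y$).

The *past* of a set of outcome copies is the labelled subgraph on that set and its ancestors. A *behaviour* assigns to every circuit a distribution of its outcome copies, such that:

- **(B1)** the marginal on a set depends only on its past, up to isomorphisms preserving names and labels;
- **(B2)** sets with disjoint pasts are independent.

A behaviour *yields* $p$ if it assigns $p(\,\cdot\mid x,y)$ to $H$ itself, labelled by $x$ and $y$ throughout.

**Lemma 1.** *For a Bell-type DAG $H$, the following are equivalent: $p\in\mathcal{GPT}(H)$; some behaviour yields $p$; $p\in\mathcal{MI{+}NF}(H)$.*

An equivalence of this kind is stated for networks in Ref. [11], and we do not claim it as new. Appendix A recalls the inflation test and proves the version we need.

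An outcome copy is *proper* if the vertices in its past have distinct names. Two proper copies of confounded outcomes are *matched* if the vertices in their joint past have distinct names. The *labels of a copy* are all the labels in its past.

**Remark 1.** We use three facts.

1. Distinct proper copies of one outcome have disjoint pasts. Suppose they shared a copy of a latent vertex $\lambda$. A directed path from $\lambda$ to the outcome lifts to both pasts, and condition 2 forces the lifts to coincide.
2. Consequently, a proper copy is matched to at most one copy of each other outcome.
3. Take proper copies of distinct outcomes, with every confounded pair matched. Their past is a copy of the corresponding past in $H$. If its labels are $x$ and $y$ throughout, a behaviour yielding $p$ gives them the corresponding marginal of $p(\,\cdot\mid x,y)$.

The outcome $A$ will be a bit string with first bit $\chi(A)$, and $B$ will be a bit. Their CHSH winning probability is
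$$\omega=\frac14\sum_{x,y\in\{0,1\}}\Pr[\chi(A)\oplus B=xy\mid x,y].$$
We need a standard monogamy relation; see, for example, Ref. [14].

**Lemma 2.** *Let $e$ be a further bit. Suppose that the law of $(B,e)$ does not depend on $x$, and the law of $(A,e)$ does not depend on $y$. If $\Pr[\chi(A)\ne e\mid x=0]\le\varepsilon$, then $\omega\le 3/4+\varepsilon/2$.*

*Proof.* For each $y$, the term with $x=0$ is at most $\varepsilon+\Pr[e=B\mid 1,y]$. The two terms with $y=0$ therefore sum to at most $\varepsilon+1+\Pr[e=\chi(A)\mid x=1]$. Those with $y=1$ sum to at most $\varepsilon+1+\Pr[e\ne\chi(A)\mid x=1]$. Hence $4\omega\le3+2\varepsilon$. ∎

### B. One distribution and a family of explanations

The **frame** is the undirected graph consisting of the cycle $D_0D_1D_2D_3$ and the pendant edges $LD_0$, $AD_1$ and $RD_2$. We call $L$ and $R$ the *readers*.

Fix a field $\mathbb F=\mathbb F_{2^s}$, whose elements we write as $s$-bit strings, and a nonzero $\mu\in\mathbb F$. Put a value $z_i\in\mathbb F$ on the edge $D_{i-1}D_i$, with indices modulo 4. Put values $\ell,a,\rho\in\mathbb F$ on the pendant edges at $L,A,R$. Define
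$$\begin{aligned}
D_0&=(D_0',D_0'',E)=(z_0+\ell,\ z_1+\ell,\ E), & D_1&=z_1+z_2+a,\\
D_2&=(D_2',D_2'')=(z_2+\rho,\ z_3+\rho), & D_3&=\mu z_3+z_0 .
\end{aligned}\tag{1}$$
The component $E$ has alphabet $\mathbb F\cup\{\bot\}$. The outcomes $A,L,R$ have alphabet $\mathbb F$, and $X\in\{0,1\}$, $Y\in\{0,1,*\}$. When $A$ outputs a single bit, it is padded with zeros.

Let $\beta$ be the following box on $s$ maximally entangled qubit pairs, where $\sigma_z,\sigma_x$ denote Pauli operators. For $x=0$, Alice measures $\sigma_z$ on all her qubits. For $x=1$, she measures $\sigma_x$ on her first qubit. Bob measures $(\sigma_z+(-1)^y\sigma_x)/\sqrt2$ on his first qubit. His outcome is a uniform bit, and
$$\omega(\beta)=\tfrac34+\gamma,\qquad \gamma=\tfrac{\sqrt2-1}{4}>\tfrac1{10}.$$

**Definition 2 (The distribution $p_0$).** Take $\mathbb F=\mathbb F_4$ and $\mu$ of order 3. Choose the seven edge values independently and uniformly, and define the $D_i$ by Eq. (1) with $E=\bot$.

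- If $Y=*$, then $L=\ell$, $R=\rho$ and $B=0$. The outcome $A$ is $a$ for $X=0$, and an independent uniform bit for $X=1$.
- If $Y\in\{0,1\}$, then $L=R=0$, and $(A,B)$ follows $\beta$ independently of the $D_i$.

For $X=0$ and $Y=*$, the following hold with certainty:
$$\begin{aligned}
R&=L+A+D_0''+D_1+D_2',\\
L&=\mu R+\mu D_2''+D_3+D_0',\\
E&\in\{\bot,L\}.
\end{aligned}\tag{2}$$
We call any kernel with this property **$(\mathbb F,\mu)$-linear**.

**Definition 3 (The DAG $G_m$).** Let $j$ run through $1,\dots,4m$, modulo $4m$. The DAG $G_m$ has the following latent vertices and edges.

- For each $j$, there is a *junction* $J_j$ with children $D_{j\bmod4}$ and $B$.
- For each $j$, there is a source $\Lambda_j$ with children $J_{j-1}$ and $J_j$.
- For each even $j$, there is a source $\Sigma_j$ whose children are $J_j$ and a *switch* $K_j$. The switch also has parent $Y$. Its children are $B$ and a reader, namely $L$ if $4\mid j$ and $R$ otherwise.
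- One further source $\Sigma_1$ has children $J_1$ and $A$.

Finally, there is an edge $X\to A$. In total $G_m$ has $12m+1$ latent vertices.

Thus the sources $\Lambda_j$ and the junctions form a ring that winds $m$ times around the frame.

**Proposition 1.**

1. *If $3\nmid m$, then $p_0\in\mathcal Q(G_m)$.*
2. *If $n\mid m$, then in every theory the model of $G_m$ is contained in that of $G_n$.*
3. *The models $\mathcal C$, $\mathcal{NM}$, $\mathcal{VVS}$ and $\mathcal{MI}$ of $G_m$ do not depend on $m$.*

The proof is in Appendix B. Our main result is the following.

**Theorem 1 (Lower bound on latent vertices).** *Let $H$ be any Bell-type DAG with $N$ latent vertices such that $p_0\in\mathcal{GPT}(H)$.*

1. *If $\mathcal{GPT}(H)\subseteq\mathcal{GPT}(G_m)$ on the alphabets of $p_0$, then $m<4N\ln(20N)$.*
2. *If $m$ is odd and this inclusion holds on all finite alphabets, then $N\ge2m$.*

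*Both statements also hold with $\mathcal{MI{+}NF}$ in place of $\mathcal{GPT}$.*

When $3\nmid m$, the bounds apply in particular to every Bell-type DAG with the same model as $G_m$. We prove the theorem in Sec. II E.

**Corollary 1 (No weakest explanation).** *On the alphabets of $p_0$, the chain*
$$\mathcal{GPT}(G_1)\supseteq\mathcal{GPT}(G_2)\supseteq\mathcal{GPT}(G_4)\supseteq\mathcal{GPT}(G_8)\supseteq\cdots$$
*has infinitely many strict inclusions, and every member contains $p_0$. Given finitely many Bell-type explanations of $p_0$, some member of the chain contains none of their models.*

*Proof.* Proposition 1 gives the chain and shows that it contains $p_0$. The last statement follows from part 1 of Theorem 1. Applying that statement to a member of the chain gives a later member that is strictly smaller. ∎

### C. A constraint that tightens with $m$

Call a Bell-type DAG **conforming** if it meets three conditions:

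- $X$ is an ancestor of no outcome except $A$;
- $Y$ is an ancestor of no outcome except $L,R,B$;
- two outcomes other than $B$ are confounded only if they are adjacent in the frame.

Every $G_m$ is conforming.

In a circuit of a conforming DAG, join the matched copies of frame-adjacent outcomes. By Remark 1, the proper $D$-copies then form disjoint paths and cycles, which follow the order $D_0,D_1,D_2,D_3$. A *stretch* is a part of such a path or cycle that begins and ends at copies of $D_0$ or $D_2$. It may go once around a cycle, so that its ends coincide. A stretch or cycle is *full* if each of its $D_1$-copies is matched to an $A$-copy.

**Remark 2 (Decoding).** Consider a behaviour yielding an $(\mathbb F,\mu)$-linear kernel. Take a full stretch or cycle in which every $D_0$-copy and $D_2$-copy has a matched reader. Let all $X$-labels be $0$ and all $Y$-labels be $*$.

By Remark 1, Eq. (2) holds between consecutive readers. Each reader is a nonzero multiple of the previous one, plus the intervening $A$-copy if there is one, plus a function of the $D$-copies. Eliminating readers gives two conclusions.

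1. On a stretch, each $A$-copy is almost surely a function of the $D$-copies, the other $A$-copies and the end readers.
2. On a cycle of length $4k$ with $\mu^k=1$, all readers cancel. Each $A$-copy is almost surely a function of the $D$-copies and the other $A$-copies.

**Lemma 3.** *Let $p\in\mathcal{GPT}(G_m)$ be $(\mathbb F,\mu)$-linear, and let $\eta$ be the probability that $E\neq\bot$. Then*
$$\omega(p)\le\tfrac34+\tfrac12(1-\eta)^m.\tag{3}$$
*If $\mu^m=1$, then $\omega(p)\le3/4$.*

*Proof.* Fix a behaviour yielding $p$. Take $m$ disjoint copies of the latent part of $G_m$, indexed by $\mathbb Z_m$. Say that a vertex with subscript $j\in\{4k+1,\dots,4k+4\}$ belongs to *period* $k$.

For each $t\in\mathbb Z_m$, make copies $A^t,L^t,R^t,D_0^t,\dots,D_3^t$. Each takes its parents of period $k$ from latent copy $t-k$. Make one copy of $B$, with all its parents in latent copy $0$. No vertex has two children with the same name, so any labelling gives a circuit. All its outcome copies are proper.

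Frame-adjacent copies with the same index $t$ are matched, except across the edge $D_0D_1$. There, $D_0^{t-1}$ is matched to $D_1^t$, because both use $\Lambda_{4k+1}$ from latent copy $t-k$. The $D$-copies thus form a full cycle of length $4m$, with all readers present. Also, $A^0$ is matched to $B$.

First use the labels $0$ and $*$. If $E^t\ne\bot$ for some $t$, then $E^t=L^t$. Apply Remark 2 to the stretch going once around from $D_0^t$. It expresses $A^0$ through the $D$-copies and the other $A$-copies. Let $e$ be the resulting guess for $\chi(A^0)$, using the least such $t$, and put $e=0$ if there is none. The copies $D_0^t$ have disjoint pasts, so by (B2) the guess fails with probability at most $(1-\eta)^m$. If $\mu^m=1$, Remark 2 instead gives a guess that never fails.

The past of $(A^0,e)$ has no $Y$-label. The past of $(B,e)$ does not contain the $X$-label of $A^0$. Now set that label to $x$ and all $Y$-labels to $y\in\{0,1\}$. The pair $(A^0,B)$ has the marginal prescribed by $p$, and Lemma 2 gives both bounds. ∎

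### D. What a conforming explanation must exclude

Call a proper copy $\hat B$ of $B$ *playing* if its labels are all $0$ or all $1$. Relative to $\hat B$, call a proper copy of $D_0$ or $D_2$ **exposed** if at least one of the following holds:

- it is matched to a reader whose labels are all $*$;
- it has no common ancestor with $\hat B$.

**Lemma 4.** *Let $H$ be conforming, with $p_0\in\mathcal{GPT}(H)$.*

1. *All frame-adjacent outcomes are confounded in $H$, and so are $A$ and $B$. Moreover, $X$ is an ancestor of $A$, and $Y$ is an ancestor of $B$.*
2. *In any circuit of $H$, let a playing copy $\hat B$ be matched to $\hat A$, and let $\hat A$ be matched to $\hat D_1$. Then $\hat D_1$ lies on no full stretch with exposed ends, and on no full cycle of length $4k$ with $3\mid k$.*

*Proof.* Fix a behaviour yielding $p_0$.

*Part 1.* The variables in each of the first two lines of Eq. (2) span a tree in the frame, and every frame edge lies in one of these trees. Removing the edge splits its tree into two parts. Under $p_0(\,\cdot\mid0,*)$, each part determines the uniform value on the removed edge, so the parts are dependent. By (B2) and conformity, the ends of that edge are confounded.

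The remaining claims hold because $A$ and $B$ are correlated, the law of $(A,B)$ depends on $X$, and the law of $B$ depends on $Y$.

*Part 2.* Suppose that such a stretch or cycle exists. Let $S$ consist of its $D$-copies, their matched $A$-copies, and any end readers whose labels are all $*$. Keep only the past of $S\cup\{\hat B\}$, and set all $X$-labels to $0$.

We first explain how to attach a new reader to a copy $\hat D_0$ that has none. The case of $D_2$ is the same. For each common ancestor of $L$ and $D_0$, use its copy in the past of $\hat D_0$. Make new copies of $L$ and of its other latent ancestors, with $Y$-labels $*$. The reused vertices carry no labels, since no setting is an ancestor of $D_0$.

Condition 2 of Definition 1 can fail only if a reused vertex already has a child with the name of a new vertex. By conformity, that child lies in the past of $\hat B$ or of another copy of $L$. The second case is impossible: that reader is matched to its own $D_0$-copy, which would then share an ancestor with $\hat D_0$. So the attachment is allowed whenever $\hat B$ is absent or has no common ancestor with $\hat D_0$.

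In the case of a stretch, use this to supply any missing end readers, and add them to $S$.

Now consider the past of $S$ alone. Here readers can be attached to all remaining copies of $D_0$ and $D_2$. By Remark 2, $\hat A$ is almost surely a function of $S\setminus\{\hat A\}$. By (B1), this stays true when the intermediate readers are removed and $\hat B$ is restored. Let $e$ be the first bit of this function.

Every $Y$-label in the past of $S$ is $*$, whereas $\hat B$ is playing. Hence no $Y$-labelled vertex lies in both pasts, and we may switch the labels of $\hat B$ between $0$ and $1$ without changing the law of $S$. Likewise, the $X$-labels of $\hat A$ lie in the past of no other outcome copy, by conformity and Remark 1.

Lemma 2 now applies with $\varepsilon=0$ and gives $\omega\le3/4$. But the matched pair $(\hat A,\hat B)$ follows $\beta$, a contradiction. ∎

### E. Further distributions that a conforming explanation allows

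We now turn Lemma 4 into a construction. It uses the following form of Shearer's measure [12], proved in Appendix C.

**Lemma 5.** *Take a finite graph of maximum degree at most $N$, where $N\ge1$, and put $\eta=1/(4N)$. There are random bits on its vertices such that all bits in a set $T$ equal 1 with probability $\eta^{|T|}$ if $T$ contains no edge, and with probability $0$ otherwise.*

These probabilities determine the law. It is therefore consistent under passing to induced subgraphs, and it makes disjoint sets with no edge between them independent.

**Lemma 6.** *Let $H$ be conforming, with $N$ latent vertices and $p_0\in\mathcal{GPT}(H)$. Then $\mathcal{GPT}(H)$ contains the following kernels.*

1. *An $(\mathbb F_4,\mu)$-linear kernel, with $\mu$ as in $p_0$, for which $\Pr[E\ne\bot]=\eta=1/(4N)$ and $\omega=3/4+\eta\gamma$.*
2. *For every $\mathbb F=\mathbb F_{2^s}$ and every $\mu$ of multiplicative order greater than $N/2$, an $(\mathbb F,\mu)$-linear kernel with $\omega=3/4+\gamma$.*

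*Proof.* We define a behaviour. In a given circuit, improper outcome copies output a fixed symbol and play no further part. The proper copies use two independent kinds of random data.

*Values.* Each copy of a frame vertex receives a value in $\mathbb F$ for every frame edge at that vertex. Matched copies share the value of the edge between them. Apart from this, the values are independent and uniform.

*Coins.* Each copy of $B$ or $D_0$ receives a bit, its coin. In case 1, join a $B$-copy and a $D_0$-copy when they have a common ancestor. A proper copy has at most $N$ latent ancestors, so by Remark 1 this graph has maximum degree at most $N$. Draw the coins by Lemma 5. In case 2, all $B$-coins are 1 and all $D_0$-coins are 0.

The outputs are as follows.

- A $D$-copy follows Eq. (1). A $D_0$-copy sets $E=\ell$ if its coin is 1, and $E=\bot$ otherwise.
- A reader outputs its value if all its labels are $*$, and $0$ otherwise.
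- An $A$-copy whose labels are all $0$ has $x=0$ and outputs its value. Any other $A$-copy has $x=1$ and outputs a fresh uniform bit.
- A $B$-copy that is not playing outputs $0$. A playing copy with no matched $A$-copy outputs a fresh uniform bit.
- Suppose a playing $B$-copy has labels $y$ and is matched to an $A$-copy with input $x$ and output $\alpha$. If its coin is 1, it samples $b$ from $\beta(b\mid\alpha,x,y)$. If its coin is 0, it outputs $\chi(\alpha)\oplus y$ when $x=1$, and a fresh uniform bit when $x=0$.

*Checking (B1).* The rule refers only to the pasts of single copies and of pairs. So it suffices to show that marginalizing over one outcome copy gives the rule for the circuit with that copy deleted. The laws of the values and coins are consistent under deletion. The only output on which another output depends is that of a copy $\hat A$ matched to a playing copy $\hat B$. We must show that, once $\hat A$ is ignored, $\hat B$ is a uniform bit independent of the remaining outputs.

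Condition on the coins. The claim is immediate if $x=1$ or if the coin of $\hat B$ is 0. Suppose that $x=0$ and the coin is 1. Then every $D_0$-copy with coin 1 is exposed relative to $\hat B$. Hence all outputs other than those of $\hat A$ and $\hat B$ are functions of fresh randomness and of these linear forms in the values:

- the forms in Eq. (1);
- the values $\ell$ and $\rho$ at exposed copies;
- the values of the other $A$-copies.

We construct a change $\delta$ of the values that fixes all these forms and changes the value $a$ of $\hat A$. By linearity, $a$ is then uniform and independent of the forms, which proves the claim.

If $\hat A$ has no matched $D_1$-copy, change $a$ alone. Otherwise start at that copy $\hat D_1$ with $\delta z_2=1$, and propagate forward along matched $D$-copies:

- at an unexposed $D_2$-copy, set $\delta\rho=\delta z_3=\delta z_2$;
- at a $D_3$-copy, set $\delta z_0=\mu\,\delta z_3$;
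- at an unexposed $D_0$-copy, set $\delta\ell=\delta z_1=\delta z_0$;
- at another $D_1$-copy with a matched $A$-copy, set $\delta z_2=\delta z_1$.

Values that are not reached stay unchanged. There are three possibilities.

First, the propagation may reach the end of a path, or a $D_1$-copy with no matched $A$-copy. In the latter case, absorb the change in the unshared pendant value of that copy. Setting $\delta a=1$ at $\hat D_1$ completes $\delta$.

Second, it may return to $\hat D_1$ around a full cycle of length $4k$ with no exposed copy. Lemma 4 gives $3\nmid k$. Moreover, each of the $2k$ copies of $D_0$ and $D_2$ on the cycle shares an ancestor with $\hat B$. These copies have pairwise disjoint pasts, so $2k\le N$. Thus $\mu^k\ne1$ in both cases of the lemma, and $\delta a=1+\mu^k\ne0$ completes $\delta$.

Third, it may meet an exposed copy. Discard this attempt and propagate backward from $\hat D_1$, starting with $\delta z_1=1$ and inverting the same rules. If the backward propagation also met an exposed copy, then $\hat D_1$ would lie on a full stretch with exposed ends, contrary to Lemma 4. In particular, it cannot complete a cycle. It therefore stops as in the first possibility. This proves (B1).

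*Checking (B2).* Sets with disjoint pasts have no matched pair and no edge of the coin graph between them. After deleting all other copies, their outputs are functions of independent data.

*The kernel.* Apply the rule to $H$ itself. By part 1 of Lemma 4, all frame-adjacent pairs and the pair $A,B$ are matched, and $A$ and $B$ see their settings. The kernel is therefore $(\mathbb F,\mu)$-linear. The CHSH game is won with probability $3/4+\gamma$ when the coin of $B$ is 1, and with probability $3/4$ otherwise. This gives the stated values, and Lemma 1 puts the kernel in $\mathcal{GPT}(H)$. ∎

*Proof of Theorem 1.* Either inclusion forces $H$ to be conforming. Otherwise, classically copying a bit would create signalling, or a correlation between two outcomes, that (B1) or (B2) forbids in $G_m$.

For part 1, apply Eq. (3) to the first kernel of Lemma 6:
$$\frac1{40N}<\frac{\gamma}{4N}\le\frac12\Bigl(1-\frac1{4N}\Bigr)^m\le\frac12e^{-m/(4N)}.$$
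Hence $m<4N\ln(20N)$.

For part 2, suppose that $N<2m$. Since $m$ is odd, some field $\mathbb F_{2^s}$ has an element $\mu$ of order $m$. The second kernel of Lemma 6 then lies in $\mathcal{GPT}(H)$ and has $\omega>3/4$. As $\mu^m=1$, Lemma 3 excludes it from $\mathcal{GPT}(G_m)$, a contradiction.

The statements for $\mathcal{MI{+}NF}$ follow from Lemma 1. ∎

The kernels of Lemma 6 need not be quantum. Within the family $G_m$, however, quantum kernels already give infinitely many separations on these fixed alphabets.

**Proposition 2.** *If $3\nmid n$ and $m\ge2^n(n+2)$, then $\mathcal Q(G_n)\not\subseteq\mathcal{MI{+}NF}(G_m)$ on the alphabets of $p_0$.*

The proof is in Appendix B. Thus the chain in Corollary 1 has infinitely many strict inclusions for any class of causal theories that includes quantum theory.

## III. Discussion

Table I compares the levels of the hierarchy of Ref. [4] on our family. Every level down to maximal interruption is reproduced by a DAG of constant size. Once nonfanout inflation is added, the number of latent vertices cannot be reduced by more than a logarithmic factor among Bell-type DAGs.

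| Model of $G_m$ | Alphabets compared | Latent vertices needed |
|---|---|---|
| $\mathcal C$, $\mathcal{NM}$, $\mathcal{VVS}$ | all finite | at most $7$ |
| $\mathcal{MI}$ | all finite | at most $13$ |
| $\mathcal{MI{+}NF}$, $\mathcal{GPT}$ | those of $p_0$ | between $\Omega(m/\log m)$ and $12m+1$ |
| $\mathcal{MI{+}NF}$, $\mathcal{GPT}$ ($m$ odd) | all finite | between $2m$ and $12m+1$ |

*Table I. The least number of latent vertices in a Bell-type DAG with the same model as $G_m$, for $3\nmid m$.*

This also limits what causal discovery can return. Classically, finitely many minimal DAGs summarize all the explanations of a distribution. By Corollary 1, no finite list does so for the Bell-type explanations of $p_0$, even when $p_0$ is known exactly. We have not determined whether $p_0$ has any minimal Bell-type explanation.

Three further questions remain. Theorem 1 does not cover DAGs in which outcomes have children or settings have parents. Its proof uses the full class of causal operational-probabilistic theories, so the size bound is not established for quantum theory alone, or under the additional GPT axioms in Box 1 of Ref. [4]. Finally, we do not know whether the logarithm in part 1 is necessary.

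## Appendix A: Proof of Lemma 1

### 1. The Markov condition for settings and outcomes

Consider a DAG whose observed vertices are parentless settings and childless outcomes. Give the settings independent uniform values. We claim that a kernel satisfies all observed $d$-separations if and only if:

- **(i)** the marginal of each set of outcomes depends only on the settings ancestral to it;
- **(ii)** disjoint sets of outcomes with no common latent ancestor are independent given the settings.

Both conditions are instances of $d$-separation. Conversely, assume them, and let $Z$ $d$-separate $P$ from $P'$. Partition the outcomes in $P\cup P'\cup Z$ into connected classes under confounding. By (i) and (ii), the law of these outcomes and all settings in the ancestral closure of $P\cup P'\cup Z$ factorizes. Apart from single-setting factors, there is one factor for each class, involving that class and its ancestral settings.

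In the moral graph of this ancestral closure, the latent ancestors of a class form a connected set. Every variable of the corresponding factor is adjacent to that set. If the set is empty, those variables form a clique. So the variables of each factor that lie outside $Z$ belong to one component of the moral graph with $Z$ removed. By the moralization criterion for $d$-separation, no component meets both $P$ and $P'$. Hence $P$ and $P'$ are independent given $Z$.

### 2. Behaviours and the inflation test

By Ref. [4], $p\in\mathcal{MI{+}NF}(H)$ means that $p$ comes from a kernel $q$ on the maximal interruption graph by equating the copies of each setting, where $q$ passes every nonfanout inflation test. As usual, we test a kernel by giving the setting copies independent uniform values. The test asks for a distribution on the inflation that:

- agrees with $q$ on injectable sets, that is, sets whose ancestral graph copies the original one;
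- satisfies the observed $d$-separations;
- agrees on sets whose ancestral graphs are isomorphic by a name-preserving map.

Given a behaviour, let $q$ be its value on $H$ with arbitrary labels. On an inflation, draw the setting copies, use them as labels, and apply the behaviour. Condition (B1) gives the first and third requirements. Conditions (B1) and (B2) give (i) and (ii), and hence the second.

Conversely, suppose that $q$ passes every test. Take finitely many unlabelled circuits, including $H$, and give every label its own setting copy. Their disjoint union is a nonfanout inflation. Condition a passing distribution on the setting copies.

Then (ii) gives (B2) on these circuits. Condition (i) and the third requirement, applied to outcome sets together with their ancestral settings, give (B1). The first requirement gives $p$ on $H$.

There are countably many circuits up to isomorphism, and all these conditions are closed in a product of finite simplices. Every finite collection of them can be satisfied, so compactness gives a behaviour yielding $p$.

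### 3. Behaviours and physical theories

Given a realization of $p$ in a causal theory, build each circuit from copies of its tests and discard the unused systems. Uniqueness of the deterministic effect lets us remove the vertices outside a past, one childless vertex at a time. This gives (B1). Parallel composition gives (B2).

Conversely, a behaviour defines a theory. Its systems are finite lists of edges of $H$ that leave latent vertices. For each latent or outcome vertex and each choice of its labels, introduce a device with one input for each latent parent and one output for each child. Introduce also a discarding device for each edge type.

Tests are finite acyclic diagrams of these devices, with open wires and permutations of wires allowed. The outcome of a test lists the outcomes of its outcome devices, possibly coarse-grained. Tests compose by joining or juxtaposing diagrams.

A closed diagram is a circuit, and we assign it the probabilities given by the behaviour. These are well defined by (B1), and they multiply over disjoint diagrams by (B2). Identify events that have equal probabilities in every closed diagram.

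A subdiagram with no open outputs contains no ancestor of a device outside it. By (B1), summing over its outcomes is equivalent to discarding its inputs. So every system has a unique deterministic effect. The diagram $H$ realizes $p$ in this theory. ∎

## Appendix B: Proofs of Propositions 1 and 2

### 1. The quantum realization

The protocol is a form of multiparty entanglement swapping [15]. Each source prepares $\frac12\sum_{u\in\mathbb F_4}|u,u\rangle$. Write $u_j$ and $v_j$ for the computational-basis values of $\Lambda_j$ and $\Sigma_j$.

Each junction projectively measures the pairwise sums of its incoming values. It reports these sums to both its children and forwards the quantum systems to $B$. If $Y=*$, each switch measures its system in the computational basis and reports the value to its reader. Otherwise it forwards the system to $B$. In both cases it tells its children the value of $Y$.

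With all sums over $k=0,\dots,m-1$, define
$$\begin{aligned}
(z_2,\rho,z_3)&=\sum_k\mu^k\,(u_{4k+2},\,v_{4k+2},\,u_{4k+3}),\\
(z_0,\ell,z_1)&=\sum_k\mu^{k+1}(u_{4k+4},\,v_{4k+4},\,u_{4k+5}),\\
a&=(1+\mu^m)\,v_1 .
\end{aligned}$$
Since $3\nmid m$, all coefficients are nonzero. The seven values involve disjoint sets of sources, so they are independent and uniform.

The parties $D_0,D_2,D_3$ can compute Eq. (1) directly from the reported sums. So can $D_1$, because $u_{4m+1}=u_1$ gives
$$z_1+z_2+a=\sum_k\mu^k(u_{4k+1}+u_{4k+2})+(1+\mu^m)(u_1+v_1).$$
The party $A$ relabels her basis by $a$ and performs Alice's measurement from $\beta$.

If $Y=*$, the readers output $\ell$ and $\rho$, and $B$ outputs $0$. Given all junction and switch results, the system of $A$ is in the state $|a\rangle$. Her output is therefore as in Definition 2.

If $Y\in\{0,1\}$, the readers output $0$. The sources and junctions form a connected graph, so the junction results fix every source value up to one common shift. The remaining state is the uniform superposition over this shift. The party $B$ knows all the results and holds every system except that of $A$. By controlled additions and a relabelling, he reduces the state to $\frac12\sum_a|a,a\rangle$, whatever the results were. He then performs Bob's measurement from $\beta$. This proves part 1 of Proposition 1.

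### 2. Comparing the models

If $n\mid m$, reducing subscripts modulo $4n$ maps $G_m$ to $G_n$. It preserves edges and fixes the observed vertices. Let each latent vertex of $G_n$ perform in parallel the operations of all its preimages. This proves part 2, and is an instance of a circuit morphism [8].

Every $G_m$ has the same latent projection. Its directed edges are $X\to A$ and $Y\to L,R,B$. Its maximal sets with a common latent cause are the seven frame edges, each with $B$ added. This determines $\mathcal C$ by Ref. [2], and it determines $\mathcal{NM}$ and the observed $d$-separations. No vertex is split in forming $\mathcal{VVS}$, so that model is determined too. A DAG with seven parentless latent vertices has the same projection.

For $\mathcal{MI}$, use conditions (i) and (ii) of Appendix A. The confounded pairs do not depend on $m$. After interruption, the copies of $Y$ fall into two groups, ancestral to $\{L,B\}$ and to $\{R,B\}$. Equating the copies within each group turns a Markov kernel for $G_m$ into one for $G_1$. Ignoring all but one copy in each group does the reverse. Both operations preserve the projection to $p$. This proves part 3. ∎

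### 3. Proof of Proposition 2

Modify the protocol on $G_n$ as follows. Independently with probability $1/2$, each of the $n$ junctions with $4\mid j$ measures its systems completely in the computational basis and reports the values. If all $n$ do so, $D_0$ sets $E=\ell$. Otherwise it sets $E=\bot$. The resulting kernel is $(\mathbb F_4,\mu)$-linear, with $\eta=2^{-n}$.

If none does so, $B$ proceeds as before. Otherwise he knows $a$, and for $Y\in\{0,1\}$ he outputs $\chi(a)$, which wins with probability $3/4$. Thus $\omega=3/4+2^{-n}\gamma$. For $m\ge2^n(n+2)$,
$$\tfrac12(1-2^{-n})^m\le\tfrac12e^{-n-2}<2^{-n}\gamma .$$
The kernel violates Eq. (3), so by Lemma 1 it lies outside $\mathcal{MI{+}NF}(G_m)$. ∎

## Appendix C: Proof of Lemma 5

For a vertex set $U$, let $Z(U)=\sum_T(-\eta)^{|T|}$, summed over the subsets $T\subseteq U$ that contain no edge. By inclusion–exclusion, the prescribed probabilities give weight $\eta^{|T|}Z(U_T)$ to the event that the ones occupy exactly the edge-free set $T$. Here $U_T$ consists of the vertices that are neither in $T$ nor adjacent to it. All other configurations have weight zero, and the weights sum to one. It remains to prove that $Z$ is positive.

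We show by induction on $|U|$ that $Z(U)\ge(1-2\eta)Z(U\setminus\{v\})>0$ for every $v\in U$. Obtain $U'$ from $U\setminus\{v\}$ by deleting the at most $N$ neighbours of $v$. The induction hypothesis gives
$$Z(U\setminus\{v\})\ge(1-2\eta)^NZ(U')\ge\tfrac12Z(U').$$
Hence
$$Z(U)=Z(U\setminus\{v\})-\eta Z(U')\ge(1-2\eta)Z(U\setminus\{v\}).\qquad∎$$
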